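# Balancing the Whipple Bicycle without Measuring Its Lean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bicycles are believed to stay upright by steering toward a fall. We show that, in the full nonlinear Whipple model, the handlebar need not respond to the fall at all. The steer angle and rear wheel speed are prescribed as functions of time.

First, assume ideal rolling constraints and one inequality on the mass distribution, which ordinary bicycles satisfy. Fix periodic profiles of speed, yaw rate and lean (at most 60°), and a compact set of initial states with lean below 90°. We construct one prerecorded input, of arbitrarily small steering amplitude, under which the lean converges exponentially from all these states to one periodic motion. That motion stays arbitrarily close to the prescribed lean and, over each period, to the prescribed path. Zero speed is included. The input vibrates rapidly and requires large contact forces.

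Second, under a nondegeneracy condition, every motion with bounded speed, sufficiently small lean and steer, and contact forces in given friction cones is unstable in open loop.

Third, this obstruction can disappear at large steer angles. For a nonempty open set of bicycles and any positive friction coefficient, a locked handlebar and a constant wheel speed give a locally exponentially stable circular motion with forces inside the friction cones.

## I. Introduction

A bicycle at rest falls over, while a moving one is easy to balance. The accepted explanation is that the front wheel is turned toward the fall, whether by a rider, a controller or the dynamics of the fork [2]–[4]. In each case the steering depends on the way the bicycle falls.

Xiong et al. [1] examined this principle on the nonlinear Whipple model, with steer angle $\delta=c_1\theta$ proportional to the lean $\theta$ and a constant rear wheel speed. They found that stable straight running requires $c_1<0$, which means steering toward the fall, and a speed above a positive threshold. They noted the difficulty of finding a Lyapunov function, and named ultra-low-speed running, turning and trajectory tracking as further goals.

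Their reduction leaves one equation for the lean once both motors are constrained. It allows a more basic question: must the constraints involve the lean at all? We replace them by prerecorded signals, so that the handlebar moves in the same way whichever way the bicycle falls. There are three results.

1. With ideal rolling constraints and an explicit coefficient $D\neq0$, prerecorded signals balance the bicycle from any compact set of non-fallen states. They do so at any mean speed, while approximately following any periodic manoeuvre with lean up to 60° (Theorem 1).
2. If the ground can only push and has finite friction, open-loop balance near the upright position at bounded speed is impossible for nondegenerate bicycles (Theorem 2). In this regime, some response to the fall is necessary.
3. With the same contact restrictions, a nonempty open set of bicycles have a locally stable turn with the handlebar locked at a large angle (Theorem 3). For a nonempty open subset, waiting in this turn makes recorded rides repeatable without lean feedback (Corollary 1).

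Section II reviews earlier work, and Section III derives the lean equation. The theorems are proved in Section IV, their hypotheses are checked on examples in Section V, and Section VI discusses their limits.

## II. Related work

The linear Whipple model is treated in [2]. Kooijman et al. [3] showed that self-stability needs neither gyroscopic nor caster effects, although their bicycle still steers into its falls. The controller of [1] was developed further in [5]. Low-speed balance has been addressed by linear design [6] and by reinforcement learning [7]. All these controllers use feedback.

Path following has mostly been studied on the point-mass model of Getz and Marsden [8], whose input is the curvature of the path or its derivative. Hauser, Saccon and Frezza constructed bounded lean trajectories and obtained an exponential dichotomy for the related driven pendulum [9]. Consolini and Maggiore [10] stabilized such motions by feedback. Remark 1 shows that prescribing the curvature removes the effect we use. Steady turns with a *free* handlebar, including pivoting motions, were studied in [11].

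Stabilization by vibration goes back to Stephenson and Kapitza [12]; see [13], [14] for general theories. We borrow from this literature, and from Sussmann and Liu [15], the idea of creating extra inputs by fast oscillation. Taking moments about the line of contact is also classical [2]. We know of no earlier proof that a Whipple bicycle can be balanced by prerecorded steering and wheel speed.

## III. Reduced dynamics of the bicycle

### A. Whipple bicycle model

We follow the conventions of [1]. Two laterally symmetric frames and two axisymmetric knife-edge wheels move on a horizontal plane without slipping. The wheelbase is $w$, the trail $c$, the tilt of the steering axis $\lambda$, and the wheel radii $R_r,R_f$. Lean $\theta$ is positive to the right and steer $\delta$ to the left. The pitch is $\varphi$. The wheel angles $\phi_r,\phi_f$ are measured relative to the frames, and
$$v=R_r\dot\phi_r,\qquad v_f=R_f\dot\phi_f .$$
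The front wheel is free. As in [1], the motors enforce $\delta$ and $v$ exactly.

In the upright reference configuration, let $X,Y,Z$ point forward, left and up from the rear contact. Integrating over the whole bicycle, put
$$S=\int Z\,dm>0,\qquad I=\int (Y^2+Z^2)\,dm,\qquad E=\int XZ\,dm,$$
$$\sigma=\frac{\cos\lambda}{w}>0,\qquad \mu=c\sigma,\qquad \nu=(w+c)\sigma,$$
$$L=S+\frac{I_{r,yy}}{R_r}+\frac{I_{f,yy}}{R_f},\qquad D=\sigma(E+cS),\qquad C=D+\mu\frac{I_{r,yy}}{R_r}+\nu\frac{I_{f,yy}}{R_f}.$$

In a general configuration, let $P,Q$ be the rear and front contacts, and $\ell=|Q-P|$. Put $\mathbf e=(Q-P)/\ell$ and $\mathbf n=\mathbf k\times\mathbf e$, where $\mathbf k$ points up. The heading of $\mathbf e$ is $\chi$. Coordinates $(x,y,z)$ refer to the frame $(P;\mathbf e,\mathbf n,\mathbf k)$. The total mass is $m$ and its centre is $(x_G,y_G,z_G)$.

Wheel $i\in\{r,f\}$ has lean $\theta_i$, with $\theta_r=\theta$ and $|\theta_i|<\pi/2$. Its heading and axle directions are
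$$\mathbf t_i=\cos\alpha_i\,\mathbf e+\sin\alpha_i\,\mathbf n,\qquad \mathbf a_i=\cos\theta_i\,\mathbf k\times\mathbf t_i+\sin\theta_i\,\mathbf k .$$
We always assume $\cos\alpha_r>0$. Rolling gives $\dot P=v_P\mathbf t_r$ and $\dot Q=v_Q\mathbf t_f$, with
$$v_P=v+R_r\dot\varphi,\qquad \ell\dot\chi=v_Q\sin\alpha_f-v_P\sin\alpha_r. \tag{1}$$

### B. The lean equation

Suppose $\dot\delta=v=0$. The frames then rotate together about an axis through $P$. Their velocity at $Q$ is perpendicular to $\mathbf e$, and rolling requires it to be parallel to $\mathbf t_f$. If $\cos\alpha_f\ne0$, it vanishes, so the whole bicycle rotates rigidly about $PQ$.

Hence $(\dot\theta,\dot\delta,v)$ are coordinates on the velocity space where $\cos\alpha_f\neq0$, and the equation conjugate to $\theta$ is the moment balance about $PQ$. Exchanging the wheels shows that $(\dot\theta,\dot\delta,v_f)$ are coordinates even where $\cos\alpha_f=0$.

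Let $\mathbf H_P,\mathbf H_Q$ be the total angular momenta about $P,Q$. Define
$$p=\mathbf e\cdot\mathbf H_P=m_1\dot\theta+m_2\dot\delta+m_3v. \tag{2}$$
The coefficients are smooth functions of $(\theta,\delta)$. Here $m_1>0$ is the moment of inertia about $PQ$ divided by $\cos\alpha_r$.

**Proposition 1.** *The exact lean equation is*
$$\dot p=F-mg\,y_G,\qquad F=\frac{v_Q\sin\alpha_f\;\mathbf n\cdot\mathbf H_P-v_P\sin\alpha_r\;\mathbf n\cdot\mathbf H_Q}{\ell}. \tag{3}$$

*Proof.* Let $\boldsymbol\Pi$ be the total linear momentum. Then $\dot{\mathbf H}_P$ equals the external moment minus $\dot P\times\boldsymbol\Pi$. The contact forces have no moment about $PQ$, and $\dot{\mathbf e}=\dot\chi\mathbf n$. Therefore
$$\dot p=\dot\chi\,\mathbf n\cdot\mathbf H_P-v_P\sin\alpha_r\,\mathbf k\cdot\boldsymbol\Pi-mg\,y_G .$$
Substitute (1) and $\mathbf n\cdot\mathbf H_Q=\mathbf n\cdot\mathbf H_P+\ell\,\mathbf k\cdot\boldsymbol\Pi$. ∎

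For given $\delta(t),v(t)$, equations (2)–(3) form a system for $(\theta,p)$, and stability refers to this system. With the handlebar held straight, $p=I\dot\theta$. Switching on the motors does not change $p$, even if it is done impulsively.

We need (3) to first order in $\delta$, at arbitrary lean.

**Lemma 1.** *Locally uniformly in $|\theta|<\pi/2$, with smooth remainders,*
$$\alpha_r=\frac{\mu\delta}{\cos\theta}+O(\delta^2),\qquad \alpha_f=\frac{\nu\delta}{\cos\theta}+O(\delta^2),$$
$$m_1=I+O(\delta),\qquad m_3=-C\delta+O(\delta^2),\qquad -mg\,y_G=gS\sin\theta+O(\delta),$$
$$F=\delta\big(\sigma Lv^2+Dv\dot\theta\tan\theta+\dot\delta\,F_1\big)+\delta^2F_2. \tag{4}$$
*Here $F_1$ is linear and $F_2$ is quadratic in $(\dot\theta,\dot\delta,v)$, with smooth coefficients.*

*Proof.* The points $Q$ and $P$ lie behind the steering axis by $c\cos\lambda+O(\delta)$ and $(w+c)\cos\lambda+O(\delta)$. Hence
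$$(Q-P)\cdot\mathbf a_r=-c\cos\lambda\,\delta+O(\delta^2),\qquad (Q-P)\cdot\mathbf a_f=-(w+c)\cos\lambda\,\delta+O(\delta^2).$$
Since $(Q-P)\cdot\mathbf a_i=-\ell\cos\theta_i\sin\alpha_i$, this gives the angles.

At $\delta=0$ we have $x=X$, $y=Y\cos\theta-Z\sin\theta$ and $z=Y\sin\theta+Z\cos\theta$. This gives $m_1$ and $y_G$.

If $\dot\theta=\dot\delta=0$, the frames move horizontally, with $v_P=v$, $v_Q=v_f=v(1+O(\delta^2))$ and $\dot\chi=\sigma\delta v/\cos\theta+O(\delta^2)v$. Adding the wheel spins to this rigid motion gives
$$p=-\int z\,(v\sin\alpha_r+\dot\chi x)\,dm-\frac{I_{r,yy}}{R_r}v\cos\theta\sin\alpha_r-\frac{I_{f,yy}}{R_f}v_f\cos\theta_f\sin\alpha_f. \tag{5}$$
This equals $-C\delta v+O(\delta^2)v$.

Finally, at $\delta=\dot\delta=0$ we have $v_P=v_Q=v$ and
$$\mathbf n\cdot\mathbf H_P=Lv\cos\theta+E\dot\theta\sin\theta,\qquad \mathbf n\cdot\mathbf H_Q=\mathbf n\cdot\mathbf H_P-wS\dot\theta\sin\theta .$$
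Inserting these and the angles in (3) gives (4). ∎

The term $D\delta v\dot\theta\tan\theta$ will supply both stiffness and damping. It arises because a given handlebar angle produces a yaw rate that depends on the lean.

## IV. Control law and stability

### A. Balance by prerecorded inputs

We describe the path by the ground point $A=P-c\,\mathbf e$ and the heading $\chi$.

**Theorem 1.** *Assume $D\ne0$ and ideal rolling constraints. Let $v_*,r_*,\theta_*$ be smooth $T$-periodic functions with $|\theta_*|\le\pi/3$. Let $\mathcal K\subset(-\pi/2,\pi/2)\times\mathbb R$ be compact, and let $\varepsilon>0$. There are smooth $T$-periodic inputs $\delta(t),v(t)$ with*
$$\delta(0)=0,\qquad |\delta(t)|<\varepsilon,\qquad \Big|\int_0^t(v-v_*)\,dt\Big|<\varepsilon,$$
*for which the following hold.*

*(i) System (2)–(3) has an exponentially stable $T$-periodic solution with $|\theta-\theta_*|<\varepsilon$.*

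*(ii) Every solution starting in $\mathcal K$ at $t=0$ keeps $|\theta|<\pi/2$ and converges exponentially to it.*

*(iii) Along the periodic solution, $(A,\chi)$ stays for $0\le t\le T$ within $\varepsilon$ of the solution of*
$$\dot A=v_*(\cos\chi,\sin\chi),\qquad \dot\chi=r_*$$
*with the same initial value. Moreover, $\chi(T)-\chi(0)=\int_0^Tr_*\,dt$ exactly.*

For $r_*=\theta_*=0$ and constant $v_*$, the limiting motion repeats up to a translation. This is straight running on average, at any mean wheel speed, including zero and negative speeds. Position and heading themselves cannot be attracting, because the equations are invariant under rigid motions of the ground.

We use the following form of the averaging principle [16].

**Lemma 2.** *Let $\dot{\mathbf z}=f_j(\mathbf z,t)$ and $\dot{\mathbf z}=f(\mathbf z,t)$ be smooth $T$-periodic systems. Suppose that $f_j$ and its first two $\mathbf z$-derivatives are bounded on compact sets, uniformly for large $j$. Suppose also that $\int_0^tf_j(\mathbf z,s)\,ds\to\int_0^tf(\mathbf z,s)\,ds$ for all $\mathbf z,t$.*

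*Then the flows converge on finite time intervals, locally in $C^1$ with respect to the initial value. If the limit system has an exponentially stable $T$-periodic solution attracting a compact set $\mathcal K$, so does the $j$th system for large $j$, and these periodic solutions converge.*

*Proof.* On a compact neighbourhood of a limit trajectory, the solutions are uniformly Lipschitz. Approximating a uniform limit of them by step functions shows that it solves the limit equation. Thus the flows converge. Gronwall's inequality bounds their second derivatives, so they converge in $C^1$.

In a suitable norm, the limiting period map contracts a small closed ball about its fixed point into the interior of that ball. A fixed iterate sends $\mathcal K$ into the same interior. Both properties persist under $C^1$-small perturbations. ∎

### B. Global analysis: proof of Theorem 1

Choose the time unit so that $T=2\pi$, and take $\mathcal K$ nonempty.

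**Step 1: two effective inputs.** For small $\delta$, define $\beta(\theta,\delta)$ by
$$m_1\beta_\delta=m_2\beta_\theta,\qquad \beta(\theta,0)=\theta .$$
Then $\beta=\theta+O(\delta)$ and $\dot\beta=\beta_\theta(p-m_3v)/m_1$. Lemma 1 gives
$$\begin{aligned}
I\dot\beta&=p+C\delta v+O(\delta)p+O(\delta^2)v,\\
\dot p&=gS\sin\beta+\sigma L\delta v^2+D\delta v\dot\beta\tan\beta+\Gamma_1(\beta)\delta^2v^2+\Gamma_2(\beta)\delta\dot\delta v+\mathcal R .
\end{aligned} \tag{6}$$
The functions $\Gamma_i$ are smooth, and their values will not matter. The remainder $\mathcal R$ is a combination, with coefficients smooth in $(\beta,\delta)$, of
$$\delta,\quad \delta^3v^2,\quad \delta^2v\dot\beta,\quad \delta^2v\dot\delta,\quad \delta\dot\beta^2,\quad \delta\dot\beta\dot\delta,\quad \delta\dot\delta^2 .$$

Given smooth $2\pi$-periodic functions $u,U$ and a large integer $N$, apply the control law
$$v=v_*+N^3s,\qquad \delta=2N^{-3}us+\tfrac83N^{-6}Us^2,\qquad s=\sin N^4t. \tag{7}$$
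It satisfies the three conditions on the inputs for large $N$. We have $\dot\delta=O(N)$ and
$$\begin{aligned}
\delta v&=2us^2+o(1),\\
\delta v^2&=2N^3us^3+4uv_*s^2+\tfrac83Us^4+o(1),\\
\delta\dot\delta v&=4Nu^2s^2\cos N^4t+o(1).
\end{aligned}$$
Thus $\dot\beta=O(1)$ and $\mathcal R=O(N^{-1})$ on compact sets of states, together with their state derivatives.

The two unbounded terms in (6) are removed by the substitution
$$\hat p=p-2\sigma LN^{-1}u\int_0^{N^4t}\sin^3\tau\,d\tau-\tfrac43N^{-3}u^2s^3\,\Gamma_2(\beta).$$
This substitution is periodic, and $(\beta,\hat p)=(\theta,p)$ for $t\in2\pi\mathbb Z$. The system for $(\beta,\hat p)$ satisfies the hypotheses of Lemma 2. Since $s^2$ and $s^4$ have means $1/2$ and $3/8$, its limit is
$$\begin{aligned}
I\dot\beta&=p+Cu,\\
\dot p&=gS\sin\beta+\sigma L(U+2uv_*)+\frac DI\big(up+\tfrac32Cu^2\big)\tan\beta+\tfrac32\Gamma_1u^2 .
\end{aligned}$$
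Equivalently, for a smooth function $\Gamma$,
$$I\ddot\beta=gS\sin\beta+Du\dot\beta\tan\beta+\Gamma(\beta)u^2+U_1, \tag{8}$$
where $U_1=C\dot u+\sigma L(U+2uv_*)$. Since $\sigma L>0$, we may choose $u$ and $U_1$ independently.

We can include the path in this limit. By (1) and Lemma 1,
$$\dot\chi=\sigma\delta v\sec\beta+o(1),\qquad \dot A=v_P\cos\alpha_r\,\mathbf e+(v_P\sin\alpha_r-c\dot\chi)\,\mathbf n=v_P\mathbf e+o(1),$$
where we used $\mu=c\sigma$. Also $v_P=v_*+\dot s_N$, with $s_N=R_r\varphi+N^{-1}(1-\cos N^4t)=o(1)$. Applying Lemma 2 with $A-s_N\mathbf e$ in place of $A$ gives
$$\dot\chi=\sigma u\sec\beta,\qquad \dot A=v_*\mathbf e. \tag{9}$$

It remains to balance (8)–(9) with prerecorded $u,U_1$.

**Step 2: stiffness and damping.** Let $\eta,b,k>0$ be constants, $\Omega$ a large integer, and $\tau=\Omega t$. Brackets $\langle\cdot\rangle$ denote the mean over $\tau$ with the other variables fixed. Define
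$$a=\sec(\theta_*+\eta\cos\tau),\qquad \gamma(t)=\frac{\langle a\cos\tau\rangle}{\langle a\rangle},\qquad u_0(t)=\frac{Dr_*}{\sigma\langle a\rangle},$$
$$\bar u(t,s)=u_0(t)-b\big(s-\gamma(t)\big).$$
With $U_0(t)$ to be chosen below, set
$$Du=\bar u(t,\cos\tau)+\frac{2k}{\eta\Omega}\sin\tau,\qquad U_1=U_0(t)-I\eta\Omega^2\cos\tau. \tag{10}$$

Write $\beta=\xi+\eta\cos\tau$. Then (8) becomes
$$\begin{aligned}
I\ddot\xi={}&gS\sin\beta+\Gamma(\beta)\bar u^2/D^2+U_0+\bar u\dot\xi\tan\beta\\
&-2k\sin^2\tau\tan\beta-\eta\Omega\,\bar u\sin\tau\tan\beta+O(\Omega^{-1}).
\end{aligned}$$
To remove the unbounded term, put
$$\Phi(\xi,t,\tau)=\eta\int_1^{\cos\tau}\bar u(t,s)\tan(\xi+\eta s)\,ds,\qquad q=I\dot\xi-\Phi .$$
With $\Phi_t$ taken at fixed $\xi,\tau$, we obtain
$$\begin{aligned}
I\dot\xi={}&q+\Phi,\\
\dot q={}&gS\sin\beta+\Gamma\bar u^2/D^2+U_0-\Phi_t-2k\sin^2\tau\tan\beta\\
&+(\bar u\tan\beta-\Phi_\xi)(q+\Phi)/I+O(\Omega^{-1}).
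\end{aligned} \tag{11}$$

Lemma 2 applies as $\Omega\to\infty$. Eliminate $q$ from the averaged system. The term $\langle\Phi_\xi\rangle\dot\xi$ cancels, leaving
$$I\ddot\xi+B(\xi,t)\dot\xi+k\Psi(\xi)=h(\xi,t)+U_0(t), \tag{12}$$
where
$$B=-\big\langle\bar u\tan(\xi+\eta\cos\tau)\big\rangle,\qquad \Psi=\big\langle2\sin^2\tau\,\tan(\xi+\eta\cos\tau)\big\rangle .$$
The smooth periodic functions $B$ and $h$ do not depend on $k$ or $U_0$.

Choose $U_0$ so that $\xi=\theta_*$ solves (12). Along this solution, the averaged form of (9) is
$$\dot\chi=\frac{\sigma}{D}\langle\bar ua\rangle=r_*,\qquad \dot A=v_*\mathbf e. \tag{13}$$

At $t\in2\pi\mathbb Z$ we have $\xi=\beta-\eta$ and $q=p+C\bar u(0,1)/D$. So $\mathcal K$ corresponds to a compact set of initial values of (12) that is independent of $k$ and $\Omega$.

**Step 3: a Lyapunov function.** Put $\zeta=\xi-\theta_*$ and
$$W(\zeta,t)=\int_0^\zeta\big[\Psi(\theta_*+s)-\Psi(\theta_*)\big]\,ds .$$
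Since $\Psi'\ge1$, we have $W\ge\zeta^2/2$ and $\zeta W_\zeta\ge\zeta^2$. We now fix the constants in order.

*Choice of $\eta$.* Take $\theta_1\in[\pi/3,\pi/2)$ with $|\theta|\le\theta_1$ on $\mathcal K$. For $\eta=0$ we have $\Psi=\tan$, so $W\to\infty$ as $|\xi|\to\pi/2$, uniformly in $t$. Hence there is $\theta_2\in(\theta_1,\pi/2)$ such that, for all small $\eta$ and all $t$,
$$W\big|_{\xi=\pm\theta_2}>1+\max_{|\xi|\le\theta_1+\eta}W\big|_{t=0}. \tag{14}$$
From now on $|\xi|\le\theta_2$. Since $\gamma=\frac\eta2\tan\theta_*+O(\eta^2)$,
$$\big\langle(\cos\tau-\gamma)\tan(\xi+\eta\cos\tau)\big\rangle=\frac\eta2\big(1+\tan^2\xi-\tan\xi\tan\theta_*\big)+O(\eta^2).$$
The last parenthesis is at least $1/4$, because $\tan^2\theta_*\le3$. Fix $\eta<\varepsilon/2$ so small that this mean is at least $\eta/10$, (14) holds, and $\theta_1+\eta<\theta_2<\pi/2-\eta$.

*Choice of $b$.* There is $K_0$, independent of $b$ and $k$, with $|W_t|\le K_0\zeta^2$. Put $K_1=K_0+1$. Since $B\ge b\eta/10-O(1)$, we can fix $b$ so that $B\ge IK_1+1$.

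*Choice of $k$.* Subtracting the equation for $\theta_*$ from (12) gives
$$I\ddot\zeta+B\dot\zeta+kW_\zeta=\Delta,\qquad |\Delta|\le K_2|\zeta|,$$
with $K_2$ independent of $k$. Define
$$V=\tfrac12I\dot\zeta^2+kW+IK_1\zeta\dot\zeta .$$
Then
$$\begin{aligned}
\dot V&=-(B-IK_1)\dot\zeta^2+k(W_t-K_1\zeta W_\zeta)+\Delta\dot\zeta+K_1\zeta(\Delta-B\dot\zeta)\\
&\le-\dot\zeta^2-k\zeta^2+K_3\big(|\zeta\dot\zeta|+\zeta^2\big),
\end{aligned}$$
with $K_3$ independent of $k$. For large $k$, therefore, $\dot V\le-\frac12(\dot\zeta^2+k\zeta^2)$, and $V$ is comparable to $\dot\zeta^2+k\zeta^2$.

We have $V\ge kW-O(1)$ throughout the strip, and $V\le kW+O(1)$ on the initial set. Both bounds are uniform in $k$. By (14), for large $k$ no solution from the initial set reaches $|\xi|=\theta_2$. Thus $\theta_*$ is an exponentially stable solution of (12) that attracts the whole initial set.

**Step 4: return to the bicycle.** Apply Lemma 2 to (11) and fix a large $\Omega$. Then apply it to Step 1 and fix a large $N$. This proves (i) and (ii). By (13), it also makes the path error in (iii) as small as desired.

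To make the change of heading exact, replace $r_*$ by $r_*+\varsigma$ with $|\varsigma|\le\varsigma_0$. Take $\varsigma_0$ so small that the reference path changes by less than $\varepsilon/2$. All constants can be chosen uniformly in $\varsigma$, by compactness and by applying Lemma 2 along convergent sequences of parameters. Make the path error smaller than $\min(\varepsilon/2,\varsigma_0T)$.

The periodic solution depends continuously on $\varsigma$. The quantity $\chi(T)-\chi(0)-\int_0^Tr_*\,dt$ has opposite signs at $\varsigma=\pm\varsigma_0$, so it vanishes in between. ∎

**Remark 1.** The effect is absent from the point-mass model when speed and *curvature* are prescribed. Its lean equation has the form
$$\ddot\theta=(g/z_0)\sin\theta+a(t)\cos\theta+r(t)^2\sin\theta\cos\theta,$$
where $z_0$ is the height of the mass. Writing a variation as $\zeta\cos\theta$ gives
$$\frac{d}{dt}\big(\dot\zeta\cos^2\theta\big)=\cos\theta\,\big(g/z_0+r^2\cos^3\theta+\dot\theta^2\cos\theta\big)\zeta .$$
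The coefficient is positive, so every periodic solution with $|\theta|<\pi/2$ is unstable; compare [9]. It matters that the prescribed quantity is the handlebar angle.

### C. Restrictions imposed by real contact

The signals (7) have large rates and accelerations. To take contact forces into account, call a motion *$\kappa$-admissible* if, at each contact, the magnitude of the horizontal force is less than $\kappa$ times the upward force. In particular, both normal loads are then positive.

**Theorem 2.** *Assume that, at the reference configuration, every nonzero velocity with $v=0$ carries nonzero linear or angular momentum. For all $\kappa,v_{\max}>0$ there is $\varepsilon>0$ with the following property. Every $\kappa$-admissible motion on $t\ge0$ with*
$$|\theta|\le\varepsilon,\qquad |\delta|\le\varepsilon,\qquad |v|\le v_{\max}$$
*is unstable when its own $\delta(t),v(t)$ are used as prerecorded inputs.*

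No bound on the steering rate or on accelerations is assumed.

*Proof.* We first show that $\mathbf u=(\dot\theta,\dot\delta)$ satisfies $|\mathbf u|<1+v_{\max}$. Suppose instead that $r=|\mathbf u(t_0)|\ge1+v_{\max}$. Let $t_1$ be the first time at which either $|\mathbf u-\mathbf u(t_0)|=r/2$ or $t=t_0+6\varepsilon/r$.

On $[t_0,t_1]$ all velocities are $O(r)$. Apart from the wheel angles, the configuration therefore stays within $O(\varepsilon)$ of one fixed upright configuration. The vector of total linear momentum and angular momentum about $P(t_0)$ equals
$$\mathcal L(\mathbf u,v)+O(\varepsilon r), \tag{15}$$
where $\mathcal L$ is the corresponding linear map at that upright configuration.

By lateral symmetry, the forward momentum in $\mathcal L$ is $mv$ and the vertical momentum is zero. The hypothesis then makes $\mathcal L$ injective.

Vertical momentum balance shows that the total normal impulse on $[t_0,t_1]$ is $O(\varepsilon r)$. By admissibility, the time integrals of the magnitudes of both contact forces are also $O(\varepsilon r)$. So (15) changes by $O(\varepsilon r)$, and by injectivity so does $\mathbf u$.

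For small $\varepsilon$ this change is less than $r/2$. Hence $t_1=t_0+6\varepsilon/r$, and $(\theta,\delta)$ moves a distance of at least $3\varepsilon$. This is impossible in the square $[-\varepsilon,\varepsilon]^2$, which proves the bound.

Thus $p,\dot\delta,v$ are bounded independently of $\varepsilon$. The functions $m_1,m_2$ are even under $(\theta,\delta)\mapsto(-\theta,-\delta)$. Together with Lemma 1, this shows that, within distance $\varepsilon$ of the motion, the Jacobian of (2)–(3) is
$$\begin{pmatrix}0&1/I\\ gS&0\end{pmatrix}+O(\varepsilon).$$
Take a second solution whose differences $\tilde\theta,\tilde p$ from the first are initially small and positive. While it stays in this neighbourhood, they remain positive, and $\sqrt{gSI}\,\tilde\theta+\tilde p$ grows at exponential rate at least $\sqrt{gS/I}-O(\varepsilon)$. It must therefore leave the neighbourhood. ∎

### D. Stability with a locked handlebar

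Theorem 2 leaves large steer angles open. With $\dot\delta=0$, every velocity is the sum of a rigid rotation about $PQ$ and a steady turn. In the turn $\ell$ is constant, so
$$v=\rho v_f,\qquad \rho=\frac{\cos\alpha_f}{\cos\alpha_r}.$$
Write $p=m_1\dot\theta+m_4v_f$. For fixed $\delta$, equation (3) takes the form
$$m_1\ddot\theta+m_4\dot v_f=Jv_f^2+J_1v_f\dot\theta+J_2\dot\theta^2-mg\,y_G. \tag{16}$$
Its coefficients remain smooth at $\rho=0$. When $\alpha_f=\pi/2$, a steady turn is a rotation about the vertical through $P$, and (3), (5) give
$$m_4=-\frac1\ell\int xz\,dm-\frac{I_{f,yy}}{R_f}\cos\theta_f,\qquad J=-\frac1{\ell^2}\int yz\,dm. \tag{17}$$

A *pivot* is a configuration with $\alpha_f=\pi/2$, $y_G=0$ and $0<x_G<\ell$. It is *regular* if $m_4J\rho_\theta\ne0$ and $(\rho,y_G)$ are local coordinates on the $(\theta,\delta)$ plane. By the implicit function theorem, having a regular pivot is an open condition on the bicycle. Section V shows that it can be met.

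**Theorem 3.** *Suppose the bicycle has a regular pivot, and let $\kappa>0$. There are constants $\delta_0$ and $v_0\neq0$ such that the law*
$$\delta\equiv\delta_0,\qquad v\equiv v_0$$
*has a locally exponentially stable, $\kappa$-admissible uniform circular motion. This motion can be taken arbitrarily slow and arbitrarily close to the pivot, with $\rho$ of the same sign as $J\rho_\theta$.*

*Proof.* Steady turns satisfy $mg\,y_G=Jv_f^2$. Near the state of rest at the pivot, they form a surface with coordinates $(\rho,v_f)$.

We first check that those with $\rho\ne0$ and small $v_f$ are admissible. The frames rotate about the vertical through the point where the horizontal normals to $\mathbf t_r,\mathbf t_f$ at $P,Q$ meet. The front wheel has constant spin, so its contact force has no component along $\mathbf t_f$.

Angular momentum about that vertical is constant, and $P$ is off the vertical because $\rho\ne0$. Hence the rear force has no component along $\mathbf t_r$.

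The two horizontal forces thus lie along uniformly independent directions, and their sum is $O(v_f^2)$. Each is therefore $O(v_f^2)$, uniformly as $\rho\to0$. The normal loads differ by $O(v_f^2)$ from the positive values $mg(1-x_G/\ell)$ and $mg\,x_G/\ell$. This proves admissibility.

Now hold $\delta$ and $v$ at their values in such a turn, and put $\Lambda=\rho_\theta/\rho$. Then $v_f=v/\rho$ and $\dot v_f=-\Lambda v_f\dot\theta$. Linearizing (16) gives
$$m_1\ddot{\tilde\theta}-(m_4\Lambda+J_1)v_f\,\dot{\tilde\theta}+\big[(2J\Lambda-J_\theta)v_f^2+mg\,\partial_\theta y_G\big]\tilde\theta=0. \tag{18}$$
Fix a small $v_f$ with $m_4Jv_f<0$. Then let $\rho\to0$ from the side on which $J\Lambda\to+\infty$. The coefficients of $\dot{\tilde\theta}$ and $\tilde\theta$ both tend to $+\infty$, while $m_1>0$. The Hurwitz criterion gives exponential stability. ∎

By continuity, this turn remains stable under $\delta=\delta_0+c_1(\theta-\theta_0)$, where $\theta_0$ is its lean, for small $c_1$ of either sign. So the sign rule of [1] does not extend to all steady turns.

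The turn can also erase the errors accumulated during other manoeuvres. Regard the bicycle as a control system with state $(\theta,\dot\theta,\delta,\dot\delta,v_f)$ and inputs $(\ddot\delta,\dot v_f)$.

**Corollary 1.** *Suppose a regular pivot has $J\rho_\theta>0$ and is joined to the reference configuration by a compact arc of rest states. Along the arc, assume that $0<x_G<\ell$, that the linearized control system is controllable, and that $\rho>0$ except at the pivot.*

*Let $\kappa>0$. Then every $\kappa$-admissible ride of finite duration from upright rest to upright rest, with $\rho>0$, is part of a $\kappa$-admissible motion that is periodic in the reduced state and locally exponentially stable under its own prerecorded inputs.*

*Proof.* Choose the stable turn of Theorem 3 close to the pivot. It has $\rho>0$. Following the arc and then the surface of steady turns, we join upright rest to it by a compact path of admissible equilibria with $\rho>0$. Their linearizations are controllable, because controllability is an open condition.

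By the linear test for local controllability [17], each equilibrium can be joined in both directions to all nearby ones, using small inputs and small excursions. Where $\rho\ne0$, the contact forces depend continuously on the state and inputs, so these transitions are admissible. Finitely many of them lead from upright rest to the turn and back.

Perform the ride, enter the turn, wait there for a time $t_w$, and return. Record $\delta(t),v(t)$ and repeat them periodically. The monodromy matrix of (2)–(3) is conjugate to $\mathbf Me^{t_w\mathbf A}$, where $\mathbf M$ is independent of $t_w$ and $\mathbf A$ is Hurwitz. Its spectral radius is less than one for large $t_w$. ∎

The rides covered include slow straight runs of any length.

## V. Examples

### A. The bicycle of [1]

The hypothesis of Theorem 1 is
$$\int (X+c)Z\,dm\neq0 .$$
It holds whenever the height-weighted mean position of the mass lies ahead of $X=-c$, as it does on an ordinary bicycle.

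Read the inertia data in Table I of [1] as tensor entries. In SI units they give
$$S\approx7.46,\qquad I\approx3.50,\qquad E\approx3.77,\qquad D\approx4.34 .$$
Thus Theorem 1 applies at every mean speed. By comparison, equation (9) of [1] excludes stable straight running below about $2.6$ rad/s for every gain of the proportional law. As a check on (4), $\sigma LR_r^2$ is exactly the coefficient $-c_{133,\delta}(0,0)$ of [1].

At the reference configuration with $v=0$, steering combines a rotation of the front assembly with a yaw of the whole bicycle about $P$ at rate $\mu\dot\delta$. The same table gives
$$p\approx3.50\,\dot\theta-0.182\,\dot\delta,\qquad \mathbf k\cdot\mathbf H_P\approx-3.77\,\dot\theta+0.285\,\dot\delta .$$
The determinant is about $0.31$, so Theorem 2 also applies.

### B. Bicycles with a regular pivot

Let the front hub and the mass centre of the front frame lie on the steering axis. Suppose the bicycle stands at $\theta=0$, $\delta=\pi/2$ with $0<x_G<\ell$. Both contacts and all four mass centres then lie in one vertical plane, so this is a pivot. The front hub is at $x_f=\ell+R_f\sin\theta_f$, $z_f=R_f\cos\theta_f$.

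To first order, a displacement gives $\mathbf t_f$ the component
$$d=-\frac{\theta\sin\theta_f+\delta-\pi/2}{\cos\theta_f}$$
along $\mathbf t_r$. The vector from the hub to $Q$ is perpendicular to $\mathbf t_f$. Hence, to first order,
$$\ell\rho=x_fd-z_f\theta,\qquad y_G=-z_G\theta+\frac{x_G}{\ell}\big(z_f\theta+(\ell-x_f)d\big).$$
The pivot is therefore regular exactly when
$$x_fz_G\ne x_Gz_f,\qquad R_f+\ell\sin\theta_f\ne0,\qquad m_4J\ne0,$$
with $m_4,J$ given by (17). Theorem 3 applies to these bicycles and to all sufficiently close to them.

For Corollary 1, take $\lambda=c=0$, with the mass centre of the front frame on the steering axis. Let $I_{h,xz}$ be the off-diagonal entry of that frame's inertia tensor, and assume
$$0<x_G<w,\qquad wz_G>x_GR_f,\qquad -E<I_{h,xz}<0 .$$
The configurations $\theta=0$, $0\le\delta\le\pi/2$ form an arc of rest states with $\rho=\cos\delta$. Along it,
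$$m_4=-\sin\delta\left(\frac{E+(1-\cos\delta)I_{h,xz}}{w}+\frac{I_{f,yy}}{R_f}\right),\qquad \partial_\theta y_G=-z_G+\frac{x_GR_f}{w}\sin^2\delta<0 .$$
At the pivot, $J=I_{h,xz}/w^2$ and $\rho_\theta=-R_f/w$. So the pivot is regular and $J\rho_\theta>0$.

The linearized lean equation at each of these rest states has two nonzero real eigenvalues. For $\delta>0$, the input $\dot v_f$ acts on it through $m_4\neq0$. For $\delta=0$, the input $\ddot\delta$ acts on it through $m_2=I_{h,xz}\ne0$. The remaining states are integrators of the two inputs, so the linearization is controllable along the whole arc.

These conditions persist under small changes of all parameters. Hence Corollary 1 holds on a nonempty open set of bicycles.

## VI. Conclusion and discussion

Steering in response to a fall is not required by the equations of the Whipple bicycle. With ideal rolling and $D\ne0$, prerecorded inputs give balance from any compact set of non-fallen states, at any mean speed. For nondegenerate bicycles near the upright position at bounded speed, the need for a response comes from the limits on the contact forces. At large steer angles, an open set of bicycles escape even that restriction.

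These are existence results, and we report no experiment. The inputs of Theorem 1 are not proposed as a practical controller. The basins in Theorem 3 and Corollary 1 may be very small. The bicycle of [1] lies close to the first family of Section V-B, but we have not proved that it has a regular pivot. Finding the largest basin attainable by prerecorded inputs at a given friction coefficient remains open.

## References

[1] J. Xiong, B. Li, R. Yu, D. Ma, W. Wang and C. Liu, "Reduced dynamics and control for an autonomous bicycle," arXiv:2103.16051, 2021.

[2] J. P. Meijaard, J. M. Papadopoulos, A. Ruina and A. L. Schwab, "Linearized dynamics equations for the balance and steer of a bicycle: a benchmark and review," *Proc. R. Soc. A*, vol. 463, pp. 1955–1982, 2007.

[3] J. D. G. Kooijman, J. P. Meijaard, J. M. Papadopoulos, A. Ruina and A. L. Schwab, "A bicycle can be self-stable without gyroscopic or caster effects," *Science*, vol. 332, pp. 339–342, 2011.

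[4] K. J. Åström, R. E. Klein and A. Lennartsson, "Bicycle dynamics and control," *IEEE Control Syst. Mag.*, vol. 25, no. 4, pp. 26–47, 2005.

[5] J. Xiong, R. Yu and C. Liu, "Steering control and stability analysis for an autonomous bicycle," Parts I and II, *Nonlinear Dynamics*, 2023–2024.

[6] A. N. Gündeş and A. Nanjangud, "Low-order simultaneous stabilization of linear bicycle models at different forward speeds," *Proc. American Control Conf.*, 2013.

[7] G. Liu, T. Wang, Z. Wu, J. Wu, S. Li and X. Zhu, "CycleRL: Sim-to-real deep reinforcement learning for robust autonomous bicycle control," arXiv:2603.15013, 2026.

[8] N. H. Getz and J. E. Marsden, "Control for an autonomous bicycle," *Proc. IEEE ICRA*, 1995.

[9] J. Hauser, A. Saccon and R. Frezza, "Achievable motorcycle trajectories," *Proc. IEEE CDC*, 2004; "On the driven inverted pendulum," *Proc. IEEE CDC-ECC*, 2005.

[10] L. Consolini and M. Maggiore, "Control of a bicycle using virtual holonomic constraints," *Automatica*, vol. 49, 2013; arXiv:1305.5794.

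[11] P. Basu-Mandal, A. Chatterjee and J. M. Papadopoulos, "Hands-free circular motions of a benchmark bicycle," *Proc. R. Soc. A*, vol. 463, pp. 1983–2003, 2007.

[12] A. Stephenson, "On induced stability," *Phil. Mag.*, vol. 15, 1908; P. L. Kapitza, "Dynamic stability of a pendulum with an oscillating point of suspension," *Zh. Eksp. Teor. Fiz.*, vol. 21, 1951.

[13] R. E. Bellman, J. Bentsman and S. M. Meerkov, "Vibrational control of nonlinear systems: vibrational stabilizability," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[14] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[15] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," *Proc. IEEE CDC*, 1991.

[16] M. A. Krasnosel'skii and S. G. Krein, "On the principle of averaging in nonlinear mechanics," *Uspekhi Mat. Nauk*, vol. 10, no. 3, 1955.

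[17] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007, Sect. 3.1.
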